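# Identifiability of Orthogonal Tensor Decompositions among Arbitrary Fits, with an Application to Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** An orthogonal decomposition of a tensor is known to be unique, and to be stable against competing decompositions which are themselves orthogonal or bounded. We prove a dimension-free stability theorem with no assumption on the competitor. Let $T$ have an orthogonal decomposition with at least three factors and $r$ summands of norm at least $\tau$, and let $S$ be any sum of $s$ outer products. Then all but $O((s-r)_+ +\|T-S\|^2/\tau^2)$ summands of $T$ can be matched to summands of $S$, with total squared error $O(\|T-S\|^2)$. The constants are absolute, and both bounds have the optimal order. The theorem also holds in a form which uses only the spectral norm of $T-S$. We apply it to the identification of mixture components from an arbitrary fit to the third moment.

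## 1. Introduction

Tensor decompositions are useful in statistics because their summands are often determined by their sum, and can then be read as model parameters. The basic case is the orthogonal one, which arises from the moments of latent variable models [1]. Király [11, Theorem 2] showed that an orthogonal atomic decomposition has minimal length among orthogonal decompositions of the same signature, and is unique among them up to order, signs, and possible transformations between summands of equal weight. With three or more factors, Kruskal's theorem [12] removes the last ambiguity and allows non-orthogonal competitors. The splitting theorem of Lovitz and Petrov [13] also covers longer competitors. For an orthogonal decomposition with $r$ summands, it implies that an exact decomposition with $s$ summands misses at most $2(s-r)$ of them.

In practice two decompositions agree only approximately, and the known results are of two kinds. The first exploits orthogonality on both sides, or a particular algorithm. Perturbation bounds for the power method and for deflation are given in [1, 14]. Auddy and Yuan [2, Theorem 2.4] compare any two orthogonal decompositions. They bound the differences of the weights, and the weighted angles between the factors, by $17$ times the spectral distance of the tensors.

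The second kind admits non-orthogonal competitors, but requires a small error. In the robust Kruskal theorem of Bhaskara, Charikar and Vijayaraghavan [3, Theorem 2.6], the competitor has at most $r$ summands. The admissible error is inverse polynomial in the rank, the dimensions, the conditioning, and a bound on the competitor's factors; the dependence on the ambient dimensions is removed in [17, Theorem S.1]. Condition numbers [16] describe infinitesimal errors, and Evert and De Lathauwer [7] give neighbourhoods in which a best low-rank approximation exists.

These results do not describe a general fit. Such a fit may have too many summands, and these may be nearly dependent and arbitrarily large [4]. Its residual may be a fixed fraction of $\|T\|$, and thus much larger than any single summand of $T$.

In this paper we treat all fits. Let $T=\sum_{i\le r}T_i$ be an orthogonal decomposition with at least three factors and $\|T_i\|\ge\tau$. Let $S=\sum_{\alpha\le s}S_\alpha$ be any sum of outer products, and put $E=T-S$. Write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_\sigma$ for the spectral norm. Theorem 1 gives an absolute constant $C$, a set $G\subseteq[r]$ and an injection $\pi:G\to[s]$ such that

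$$r-|G|\le C\Big((s-r)_+ +\frac{\min\{\|E\|^2,\ r\|E\|_\sigma^2\}}{\tau^2}\Big),$$

$$\sum_{i\in G}\|T_i-S_{\pi(i)}\|^2\le C\|E\|^2,\qquad \max_{i\in G}\|T_i-S_{\pi(i)}\|^2\le C\|E\|_\sigma^2 .$$

For $E=0$ this is the consequence of [13] mentioned above, with a larger constant. The last inequality is a bound of Auddy–Yuan type for an arbitrary competitor. Their theorem needs no exceptional indices, but we show that exceptions are unavoidable without orthogonality of the competitor, even if $s=r$ and $\|E\|_\sigma/\tau$ is arbitrarily small. The theorem extends to tensors $T$ with linearly independent factors. Unlike [3, 12, 13], it does not treat dependent factors of $T$.

The proof distributes the summands of $S$ at random among three modes and annihilates them by orthogonal projections, which are insensitive to size and conditioning. Annihilation is standard in exact rank arguments, for instance in [13] and in Tao's slice rank lemma [15]. Here we regard the effect of the projections on $T_i$ as a function on the discrete cube, and show that for most $i$ it is governed by one coordinate. That coordinate is $\pi(i)$. This step is in the spirit of the Friedgut–Kalai–Naor theorem [8], although it only needs Parseval's identity.

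## 2. Theoretical Background

### 2.1. Tensors and Decompositions

Let $H_1,\dots,H_k$ be finite-dimensional real Euclidean spaces, with $k\ge3$. Tensors are elements of $H_1\otimes\dots\otimes H_k$, and an *outer product* is a tensor $x_1\otimes\dots\otimes x_k$. A linear map on $H_j$ acts on tensors in mode $j$. We write $X\times_j z$ for the contraction of $X$ with $z\in H_j$, and use notation such as $X(\cdot,y,z)$ for contraction in several modes. All projections are orthogonal. The letter $C$ denotes positive absolute constants, which may change between occurrences.

**Definition 2.1.** An *orthogonal decomposition* is an expression
$$T=\sum_{i=1}^rT_i,\qquad T_i=w_i\,e_{i1}\otimes\dots\otimes e_{ik},\qquad w_i>0,$$
where $e_{1j},\dots,e_{rj}\in H_j$ are orthonormal for each $j$.

The orthogonal atomic decompositions of [11] are of this form: $H_j$ is the space of tensors indexed by the $j$-th block of the signature, and the signs of the weights are absorbed into a factor.

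We will repeatedly use that unit vectors $a,e$ with $\langle a,e\rangle\ge0$ satisfy
$$\|a-e\|\le\sqrt2\,\operatorname{dist}(e,\mathbb Ra).\tag{1}$$

### 2.2. Norms

The spectral norm $\|X\|_\sigma$ is the largest scalar product of $X$ with an outer product of unit vectors. The following norms let us treat it together with the Frobenius norm.

**Definition 2.2.** For $1\le m\le\min_j\dim H_j$, let
$$\|X\|_{(m)}^2=\max_{j}\ \max_{z_1,\dots,z_m\in H_j\text{ orthonormal}}\ \sum_{i=1}^m\|X\times_jz_i\|_\sigma^2 .$$
A family of vectors is *contractive* if the matrix with these columns has operator norm at most $1$.

Members of a contractive family have norm at most $1$. Its subfamilies, and its images under maps of norm at most $1$, are again contractive.

**Lemma 2.3.**

(a) $\|X\|_{(1)}=\|X\|_\sigma$, and $\|X\|_{(m)}^2\le\min\{\|X\|^2,\ m\|X\|_\sigma^2\}$.

(b) $\|X\|_{(m)}^2$ is nondecreasing in $m$, and $\|X\|_{(m)}^2/m$ is nonincreasing.

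(c) The maximum in Definition 2.2 is unchanged if contractive families are admitted. Moreover, $\|LX\|_{(m)}\le\|L\|_{\rm op}\|X\|_{(m)}$ for a linear map $L$ in any mode.

*Proof.* Part (a) follows from the definitions and Bessel's inequality. For (b), extend an optimal family by one vector, or delete the vector with the smallest contribution. For (c), the sum is a convex function of $(z_1,\dots,z_m)$, and by the singular value decomposition a contractive family is a convex combination of orthonormal ones. For the last claim, let $\|L\|_{\rm op}\le1$. If $L$ acts in the contracted mode, it replaces $(z_i)$ by the contractive family $(L^\top z_i)$. In any other mode it does not increase the spectral norms of the slices. ∎

We need one external result, by Eisenmann and Uschmajew [6, Theorem 1.2]: a real tensor $X$ of order $d\ge3$ and rank at most two satisfies $\|X\|_\sigma\ge(1-1/d)^{(d-1)/2}\|X\|$. The factor exceeds $e^{-1/2}$. Together with the elementary cases $d=1,2$, this gives
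$$\|X\|\le2\|X\|_\sigma\quad\text{for real tensors of rank at most two and of any order.}\tag{2}$$

### 2.3. Discarding Indices

Two lemmas are needed for the case $k=3$. The first uses the maximal volume principle, see for example [9, 10].

**Lemma 2.4.** Let $(e_i)_{i\in G}$ be orthonormal, and let $\sum_{i\in G}\|a_i-e_i\|^2\le\delta$. There is a set $J\subseteq G$ with $|G\setminus J|\le4\delta$ such that each $a_i$, $i\in J$, has distance at least $1/2$ from $\operatorname{span}\{a_l:l\in J\setminus\{i\}\}$.

*Proof.* Choose $J$ to maximize $4^{|J|}\det(\langle a_i,a_l\rangle)_{i,l\in J}$, the empty determinant being $1$. Comparison with $J\setminus\{i\}$ gives the claimed distance. Let $Q$ project onto the orthogonal complement of $\operatorname{span}\{a_l:l\in J\}$. Comparison with $J\cup\{i\}$ gives $\|Qa_i\|\le1/2$ for $i\notin J$. With $m=|G\setminus J|$, we thus have
$$\sum_{i\in G}\|Qa_i\|^2\le m/4,\qquad \sum_{i\in G}\|Qe_i\|^2\ge|G|-|J|=m.$$
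The triangle inequality yields $\sqrt m\le\sqrt m/2+\sqrt\delta$. ∎

The second is a metric version, with vector coefficients, of the slice rank bound for diagonal tensors [15].

**Lemma 2.5.** Let $k=3$. Let $(e_{i2})_{i\in G}$ and $(e_{i3})_{i\in G}$ be orthonormal, and let $d_i\in H_1$. Let $V_2\subseteq H_2$ and $V_3\subseteq H_3$ be subspaces, let $D\ge\dim V_2+\dim V_3$ be an integer, and suppose that
$$Y-\sum_{i\in G}d_i\otimes e_{i2}\otimes e_{i3}\ \in\ H_1\otimes V_2\otimes H_3+H_1\otimes H_2\otimes V_3 .\tag{3}$$
Let $B\subseteq G$ consist of $2D$ indices with the largest $\|d_i\|$, let $U\subseteq G\setminus B$ be nonempty, and put $m=|U|+2D$. Then there are contractive families $(y_i)$ and $(z_i)$ of length $m$ with
$$\frac1{|U|}\sum_{i\in U}\|d_i\|^2\le\frac4m\sum_i\|Y(\cdot,y_i,z_i)\|^2 .$$

*Proof.* We may assume that $\theta=\max_{i\in U}\|d_i\|$ is positive. Put $t_i=1$ on $U$ and $t_i=\theta/\|d_i\|\le1$ on $B$. With all sums over $U\cup B$, define
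$$L=\sum t_i\,e_{i2}e_{i2}^\top,\qquad X=\sum t_id_i\otimes e_{i2}\otimes e_{i3}.$$
Then $\|X\|^2=\sum_{i\in U}\|d_i\|^2+2D\theta^2$. Let $P_2,P_3$ project onto $LV_2,V_3$, and let $Q_j=\mathrm{Id}-P_j$. By (3), $Q_2Q_3X=Q_2Q_3LY$. Orthonormality gives
$$\langle X,P_jX\rangle=\sum t_i^2\|d_i\|^2\|P_je_{ij}\|^2\le\theta^2\dim V_j\qquad(j=2,3).$$
Since $Q_2Q_3\succeq\mathrm{Id}-P_2-P_3$, it follows that
$$\tfrac12\|X\|^2\le\|X\|^2-D\theta^2\le\langle X,Q_2Q_3X\rangle=\sum\big\langle t_id_i,\ Y(\cdot,LQ_2e_{i2},Q_3e_{i3})\big\rangle .$$
Take $y_i=LQ_2e_{i2}$ and $z_i=Q_3e_{i3}$. By Cauchy–Schwarz, $\|X\|^2\le4\sum\|Y(\cdot,y_i,z_i)\|^2$. Finally, the mean of $\|d_i\|^2$ over $U$ is at most $\theta^2$, and hence at most $\|X\|^2/m$. ∎

## 3. Identifiability among Arbitrary Decompositions

Let $T$ be as in Definition 2.1, and let
$$S=\sum_{\alpha=1}^sS_\alpha,\qquad S_\alpha=\lambda_\alpha\,a_{\alpha1}\otimes\dots\otimes a_{\alpha k},\qquad E=T-S,$$
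with arbitrary real numbers $\lambda_\alpha$ and unit vectors $a_{\alpha j}$. **In Sections 3.1–3.3 we assume that $w_i\ge1$ for all $i$.** Put
$$\varepsilon_m=\|E\|_{(m)},\qquad\Delta=(s-r)_++\varepsilon_r^2,\qquad\eta_i=\max_{j\le\min(k,4)}\|E\times_je_{ij}\|_\sigma .$$
By Definition 2.2, every nonempty $U\subseteq[r]$ satisfies
$$\sum_{i\in U}\eta_i^2\le4\varepsilon_{|U|}^2.\tag{4}$$

### 3.1. Matching the Summands

For $I\subseteq[s]$ and $j\in\{1,2,3\}$, let $P_j(I)$ project onto $\operatorname{span}\{a_{\alpha j}:\alpha\in I\}$. Put
$$Q_j(I)=\mathrm{Id}-P_j(I),\qquad f_{ij}(I)=\|P_j(I)e_{ij}\|^2\in[0,1].$$
The next lemma says that, however the summands of $S$ are distributed among three modes, a typical summand of $T$ is captured in exactly one of them.

**Lemma 3.1.** Suppose that $k\ge4$, or that $k=3$ and all $w_i=1$. Let $[s]=I_1\sqcup I_2\sqcup I_3$, where parts may be empty, and put $p_{ij}=f_{ij}(I_j)$ and
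$$\Psi_i=(p_{i1}+p_{i2}+p_{i3}-1)^2+\sum_{j=1}^3p_{ij}(1-p_{ij}).$$
Then $\Psi:=\sum_i\Psi_i\le54\Delta$.

*Proof.* Abbreviate $P_j=P_j(I_j)$ and $Q_j=Q_j(I_j)$. As $P_j$ has rank at most $|I_j|$, we have $\sum_{i,j}p_{ij}\le s$. Let $N_i$ be a sum of three independent Bernoulli variables with means $p_{i1},p_{i2},p_{i3}$. Then
$$\Psi_i=\mathbb E(N_i-1)^2=1-\sum_jp_{ij}+2\sum_{j<l}p_{ij}p_{il}.$$
In both cases we use the inequality
$$(n-1)^2\le2(n-1)+3\cdot\mathbf 1_{\{n=0\}}\qquad(n=0,1,2,3).\tag{5}$$

Let $k\ge4$, and put $q_i=\prod_{j\le3}(1-p_{ij})=\mathbb P(N_i=0)$. The tensor
$$Q_1e_{i1}\otimes Q_2e_{i2}\otimes Q_3e_{i3}\otimes e_{i4}\otimes\dots\otimes e_{ik}$$
has norm $\sqrt{q_i}$, is orthogonal to every $S_\alpha$, and has scalar product $w_iq_i$ with $T$. Hence $q_i\le\|E\times_4e_{i4}\|_\sigma^2$. By (5), $\Psi\le2(s-r)+3\varepsilon_r^2$.

Now let $k=3$ and all $w_i=1$. On tensors the $P_j$ commute. So $N=P_1+P_2+P_3$ has spectrum in $\{0,1,2,3\}$, and $Q=Q_1Q_2Q_3$ projects onto its kernel. Orthonormality in an untouched mode gives
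$$\langle T,P_jT\rangle=\sum_ip_{ij},\qquad\langle T,P_jP_lT\rangle=\sum_ip_{ij}p_{il}\quad(j\ne l).$$
Thus $\Psi=\langle T,(N-\mathrm{Id})^2T\rangle$. Since $QS=0$, inequality (5) yields
$$\Psi\le2(s-r)+3\langle E,QT\rangle=2(s-r)+3\sum_iE(Q_1e_{i1},Q_2e_{i2},Q_3e_{i3}).\tag{6}$$

For each $i$, choose $j$ with $p_{ij}$ smallest. We claim that $\prod_{l\ne j}(1-p_{il})\le2\Psi_i$. If $p_{ij}\le1/2$, this follows from $\Psi_i\ge\mathbb P(N_i=0)$. Otherwise $\Psi_i\ge4\,\mathbb P(N_i=3)\ge1/2$.

The $i$-th term of the sum in (6) is therefore at most $\sqrt{2\Psi_i}\,\|E\times_jQ_je_{ij}\|_\sigma$. The three families $(Q_je_{ij})_i$ are contractive, so the sum is at most $\varepsilon_r\sqrt{6\Psi}$. Hence
$$\Psi\le2(s-r)+\Psi/2+27\varepsilon_r^2,$$
which proves the lemma. ∎

For a uniformly random set $I\subseteq[s]$, define the *influences*
$$\xi_j(i,\alpha)=\mathbb E\big[f_{ij}(I\cup\{\alpha\})-f_{ij}(I\setminus\{\alpha\})\big].$$
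The difference of the two projections involved is a projection of rank at most one. Together with $f_{ij}\le1$, this gives
$$\xi_j(i,\alpha)\ge0,\qquad\sum_i\xi_j(i,\alpha)\le1,\qquad\mathbb Ef_{ij}(I\setminus\{\alpha\})\le1-\xi_j(i,\alpha).\tag{7}$$
Let
$$M=\{(i,\alpha):\xi_1(i,\alpha)>3/4\}.$$
This set depends only on the factors in the first mode.

**Proposition 3.2.** Under the hypothesis of Lemma 3.1, no two pairs in $M$ have the same $i$ or the same $\alpha$. Moreover,
$$|M|\ge r-C\Delta,\qquad\sum_{(i,\alpha)\in M}\ \sum_{j=1}^3\big(1-\xi_j(i,\alpha)\big)\le C\Delta.$$

*Proof.* Let $x_\alpha=1$ for $\alpha\in I$ and $x_\alpha=-1$ otherwise. Expand
$$f_{ij}(I)=\sum_{A\subseteq[s]}\hat f_{ij}(A)\,x_A,\qquad x_A=\prod_{\alpha\in A}x_\alpha.$$
Then $\hat f_{ij}(\{\alpha\})=\xi_j(i,\alpha)/2$. Write $b_{ij}=\hat f_{ij}(\emptyset)$ and $W_{ij}=\sum_{|A|\ge2}\hat f_{ij}(A)^2$. Parseval's identity can be rearranged as
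$$\sum_\alpha\xi_j(i,\alpha)^2=1-(2b_{ij}-1)^2-4\,\mathbb E\big[f_{ij}(1-f_{ij})\big]-4W_{ij}.\tag{8}$$
We bound the three subtracted terms.

*Partitions into two parts.* For $j\ne l$, apply Lemma 3.1 with $I_j=I$ and $I_l=[s]\setminus I$, and take expectations. This gives $\sum_i\mathbb E[f_{ij}(1-f_{ij})]\le C\Delta$. It also bounds the Fourier coefficients of $f_{ij}(I)+f_{il}([s]\setminus I)-1$. Those of degree zero and one give
$$\sum_i(b_{ij}+b_{il}-1)^2\le C\Delta,\qquad\sum_{i,\alpha}\big(\xi_j(i,\alpha)-\xi_l(i,\alpha)\big)^2\le C\Delta.\tag{9}$$
We have $2b_{i1}-1=(b_{i1}+b_{i2}-1)+(b_{i1}+b_{i3}-1)-(b_{i2}+b_{i3}-1)$, and likewise in the other modes. Hence $\sum_i(2b_{ij}-1)^2\le C\Delta$.

*Partitions into three parts.* Put each $\alpha$ independently into $I$, $J$ or $K$, with probabilities $\frac12,\frac14,\frac14$. Let $x_\alpha,y_\alpha,z_\alpha$ be the three indicators, standardized to mean $0$ and variance $1$. Then
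$$\mathbb Ex_\alpha y_\alpha=\mathbb Ex_\alpha z_\alpha=-1/\sqrt3,\qquad\mathbb Ey_\alpha z_\alpha=-1/3.$$
Expand $f_{i1}(I),f_{i2}(J),f_{i3}(K)$ in the monomials $x_A,y_A,z_A$ respectively. Monomials belonging to different sets $A$ are orthogonal. For $|A|=\ell\ge2$, the projection of $x_A$ onto $\operatorname{span}\{y_A,z_A\}$ has squared norm
$$\frac{2\cdot3^{-\ell}}{1+(-1/3)^\ell}\le\frac15 .$$
Consequently
$$\tfrac45W_{i1}\le\mathbb E\big(f_{i1}(I)+f_{i2}(J)+f_{i3}(K)-1\big)^2 .$$
By Lemma 3.1 and symmetry, $\sum_iW_{ij}\le C\Delta$ for each $j$.

*The matching.* Summing (8) over $i$ now gives $\sum_{i,\alpha}\xi_j^2\ge r-C\Delta$. By (7), $\sum_{i,\alpha}\xi_j\le s$. Therefore
$$\sum_{i,\alpha}\xi_j(1-\xi_j)\le C\Delta.\tag{10}$$
Each $\alpha$ occurs at most once in $M$ by (7). Each $i$ occurs at most once because the sum in (8) is at most $1$. Outside $M$ we have $\xi_1^2\le3\xi_1(1-\xi_1)$, so $|M|\ge\sum_M\xi_1^2\ge r-C\Delta$. On $M$, the cases $\xi_j\ge1/2$ and $\xi_j<1/2$ show that
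$$1-\xi_j\le2\xi_j(1-\xi_j)+16(\xi_1-\xi_j)^2 .$$
The last claim follows from (9) and (10). ∎

It remains to compare the matched summands. Their error should be controlled by $E$ alone, with no contribution from $s-r$. We say that *recovery holds* if there are a set $G\subseteq[r]$ and an injection $\pi:G\to[s]$ such that
$$r-|G|\le C\Delta,\qquad\sum_{i\in U}\|T_i-S_{\pi(i)}\|^2\le C\varepsilon_{|U|}^2\quad\text{for all nonempty }U\subseteq G.$$

### 3.2. Four or More Factors

With a fourth mode available, a summand of $T$ and its partner can be isolated simultaneously.

**Proposition 3.3.** If $k\ge4$, recovery holds.

*Proof.* Keep those pairs $(i,\alpha)\in M$ for which
$$\sum_{j\le3}(1-\xi_j(i,\alpha))\le1/2\qquad\text{and}\qquad\eta_i\le1/100.$$
They define $G$ and $\pi$. By Proposition 3.2 and (4), $r-|G|\le C\Delta$.

Fix such a pair, and omit $i,\alpha$ from the notation for weights and vectors. Put $e_*=e_4\otimes\dots\otimes e_k$ and $a_*=a_4\otimes\dots\otimes a_k$. Absorbing signs into $\lambda$, assume that $\langle a_j,e_j\rangle\ge0$ for $j\in\{1,2,3,*\}$.

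By (7) and averaging, there is a partition $[s]\setminus\{\alpha\}=J\sqcup K$ with $f_{i2}(J)+f_{i3}(K)\le1/2$. Put $y=Q_2(J)e_2$ and $z=Q_3(K)e_3$, and let
$$\gamma=\langle y,e_2\rangle\langle z,e_3\rangle\ge\tfrac12,\qquad\gamma'=\langle y,a_2\rangle\langle z,a_3\rangle\langle e_*,a_*\rangle .$$
Contraction with $y$ and $z$ annihilates all summands of $S$ other than $S_\alpha$. Contraction with $e_1$ or with $e_*$ annihilates all summands of $T$ other than $T_i$. Thus
$$E(\cdot,y,z,e_*)=w\gamma e_1-\lambda\gamma'a_1,\qquad E(e_1,y,z,\cdot)\in w\gamma e_*+\mathbb Ra_* .$$
The first expression has norm at most $\eta_i$. The second has spectral norm at most $\eta_i$, and hence norm at most $2\eta_i$ by (2). By (1),
$$\|a_j-e_j\|\le6\eta_i/w$$
for $j=1$ and $j=*$. Permuting the first three modes gives the same bound for $j=2,3$.

It follows that $|\gamma-\gamma'|\le18\eta_i/w$, and in particular $\gamma'\ge1/4$. Therefore
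$$\|\lambda a_1-we_1\|\le\frac{\eta_i+w|\gamma-\gamma'|}{\gamma'}\le76\eta_i .$$
Replacing the factors $a_2,a_3,a_*$ one at a time gives $\|S_\alpha-T_i\|\le94\eta_i$. Now apply (4). ∎

### 3.3. Three Factors

For $k=3$ we first obtain a coarse bound on the factors, and then refine it.

**Lemma 3.4.** If $k=3$, then $M$ is a matching with $|M|\ge r-C\Delta$, and
$$\sum_{(i,\alpha)\in M}\operatorname{dist}(e_{ij},\mathbb Ra_{\alpha j})^2\le C\Delta\qquad(j=1,2,3).$$

*Proof.* Suppose first that all $w_i=1$, so that Proposition 3.2 applies. Its conclusion is symmetric in the modes, so it suffices to treat $j=1$. Let $J\subseteq[s]$ be uniformly random, with complement $K$. For $(i,\alpha)\in M$ put
$$y_i=Q_2(J\setminus\{\alpha\})e_{i2},\qquad z_i=Q_3(K\setminus\{\alpha\})e_{i3},$$
$$g_i=f_{i2}(J\setminus\{\alpha\}),\qquad h_i=f_{i3}(K\setminus\{\alpha\}).$$
Then $S(\cdot,y_i,z_i)\in\mathbb Ra_{\alpha1}$.

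We have $\langle y_i,e_{i2}\rangle=\|y_i\|^2=1-g_i$, so $\sum_{l\ne i}\langle y_i,e_{l2}\rangle^2\le g_i(1-g_i)$, and similarly for $z_i$. With $u=1-(1-g_i)(1-h_i)\ge g_ih_i$, this gives
$$\|T(\cdot,y_i,z_i)-e_{i1}\|^2\le u^2+g_ih_i(1-u)\le u\le g_i+h_i .$$
For the pairs with $\alpha\in J$, the vectors $z_i=Q_3(K)e_{i3}$ form a contractive family. For the other pairs, the vectors $y_i=Q_2(J)e_{i2}$ do. Hence $\sum_M\|E(\cdot,y_i,z_i)\|^2\le2\varepsilon_r^2$, and
$$\sum_M\operatorname{dist}(e_{i1},\mathbb Ra_{\alpha1})^2\le2\sum_M(g_i+h_i)+4\varepsilon_r^2 .$$
By (7) and Proposition 3.2, the right side has expectation at most $C\Delta$.

For general weights, apply to $T$ and $S$ the map on $H_3$ which divides each $e_{i3}$ by $w_i$ and fixes their orthogonal complement. This produces unit weights and does not increase $\Delta$. It leaves the factors in modes $1$ and $2$ unchanged, and therefore also $M$. This proves the claims on $M$ and the cases $j=1,2$. Rescaling mode $2$ instead proves the case $j=3$. ∎

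**Proposition 3.5.** If $k=3$, recovery holds.

*Proof.* Renumber the summands so that $M=\{(i,i):i\in G_0\}$, and absorb signs into $\lambda_i$ so that $\langle a_{ij},e_{ij}\rangle\ge0$. By Lemma 3.4 and (1),
$$\sum_{i\in G_0}\sum_j\|a_{ij}-e_{ij}\|^2\le C\Delta.\tag{11}$$
We pass to subsets $G_0\supseteq G_1\supseteq G_2\supseteq G$, losing at most $C\Delta$ indices each time.

*Step 1: dual vectors.* Discard the indices with $\|a_{ij}-e_{ij}\|>1/10$ for some $j$. Apply Lemma 2.4 in each mode, and let $G_1$ be the intersection of the three resulting sets. For $i\in G_1$ there are then vectors $a_{ij}^\vee$ of norm at most $2$ with $\langle a_{ij}^\vee,a_{lj}\rangle=\delta_{il}$ for all $l\in G_1$. In particular $|\langle a_{ij}^\vee,e_{ij}\rangle-1|\le1/5$.

*Step 2: the factors modulo a small subspace.* Let $X_j=\operatorname{span}\{a_{\alpha j}:\alpha\notin G_1\}$, and let $R_j$ project onto $X_j^\perp$. We have $\dim X_j\le s-|G_1|\le C\Delta$. For $i\in G_1$,
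$$R_1E(\cdot,a_{i2}^\vee,e_{i3})=R_1\big(w_i\langle a_{i2}^\vee,e_{i2}\rangle e_{i1}-\lambda_i\langle a_{i3},e_{i3}\rangle a_{i1}\big),$$
and this vector has norm at most $2\eta_i$. Divide by $\langle a_{i3},e_{i3}\rangle\in[9/10,1]$, and argue in the same way in the other modes. We obtain numbers $\omega_{ij}\in[w_i/2,2w_i]$ such that
$$n_{ij}:=R_j(\lambda_ia_{ij}-\omega_{ij}e_{ij})\quad\text{satisfies}\quad\|n_{ij}\|\le3\eta_i .\tag{12}$$

Let $G_2$ consist of those $i\in G_1$ with $\eta_i\le1/100$ and $\|R_je_{ij}\|\ge9/10$ for all $j$. At most $C\Delta$ indices are lost, by (4) and because $\sum_i(1-\|R_je_{ij}\|^2)\le\dim X_j$. For $i\in G_2$ we have $\|R_ja_{ij}\|\ge4/5$. So (12) implies
$$w_i/3\le|\lambda_i|\le3w_i,\qquad\text{and}\qquad\beta_{ij}:=\omega_{ij}/\lambda_i\ \text{ satisfies }\ |\beta_{ij}|\le6 .$$

*Step 3: removing the subspace.* For $i\in G_2$ define
$$d_{ij}=\lambda_i\Big(\prod_{l\ne j}\beta_{il}\Big)a_{ij}-w_ie_{ij}.$$
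We claim that, after discarding at most $C\Delta$ further indices,
$$\sum_{i\in U}\|d_{ij}\|^2\le C\varepsilon_{|U|}^2\tag{13}$$
for every nonempty set $U$ of remaining indices. By symmetry, we may take $j=1$.

Let $V_2$ be spanned by the $a_{\alpha2}$ with $\alpha\notin G_2$ and the $e_{i2}$ with $i\notin G_2$. Consider the matrix with columns $a_{i3}-e_{i3}$, $i\in G_2$, and let $Z$ be spanned by its left singular vectors with singular value greater than $1$. By (11), $\dim Z\le C\Delta$. With $P_Z$ the projection onto $Z$, put
$$V_3=X_3+Z,\qquad c_i=e_{i3}+(\mathrm{Id}-P_Z)(a_{i3}-e_{i3}).$$
Then $(c_i/2)_{i\in G_2}$ is contractive and $c_i-a_{i3}\in V_3$. For $j=2,3$, the space $V_j$ contains $X_j$ and has dimension at most $C\Delta$.

Write $\equiv$ for congruence modulo the space on the right of (3). All summands of $T$ and $S$ with index outside $G_2$ are congruent to zero. For $i\in G_2$, using (12) in mode $2$ and then in mode $3$ gives
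$$S_i\equiv\lambda_i\beta_{i2}\beta_{i3}\,a_{i1}\otimes e_{i2}\otimes e_{i3}+\beta_{i2}\,a_{i1}\otimes e_{i2}\otimes n_{i3}+a_{i1}\otimes n_{i2}\otimes c_i .$$
So (3) holds on $G_2$, with $d_i=d_{i1}$ and $Y=-(E+Y_1+Y_2)$, where
$$Y_1=\sum_{l\in G_2}a_{l1}\otimes n_{l2}\otimes c_l,\qquad Y_2=\sum_{l\in G_2}\beta_{l2}\,a_{l1}\otimes e_{l2}\otimes n_{l3}.$$

We next show that contractive families $(y_i),(z_i)$ of length $m$, with $\Delta\le m\le r$, satisfy
$$\sum_{i=1}^m\|Y(\cdot,y_i,z_i)\|^2\le C\varepsilon_m^2.\tag{14}$$
For the contribution of $E$, this is Lemma 2.3(c). For the others, note that
$$\sum_l\theta_l\eta_l^2\le C\varepsilon_m^2\qquad\text{whenever }0\le\theta_l\le C\text{ and }\sum_l\theta_l\le Cm.\tag{15}$$
Indeed, the left side is at most $C$ times the sum of the $m$ largest $\eta_l^2$, to which (4) applies.

Split $Y_1=Y'+Y''$ according to $a_{l1}=e_{l1}+(a_{l1}-e_{l1})$. Since the $e_{l1}$ are orthonormal,
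$$\sum_i\|Y'(\cdot,y_i,z_i)\|^2\le9\sum_l\theta_l\eta_l^2,\qquad\theta_l=\sum_i\langle c_l,z_i\rangle^2 .$$
Contractivity of $(z_i)$ and $(c_l/2)$ gives $\theta_l\le4$ and $\sum_l\theta_l\le4m$, so (15) applies. Contractivity also gives
$$\sum_i\|Y''(\cdot,y_i,z_i)\|^2\le\|Y''\|^2\le36\sum_l\|a_{l1}-e_{l1}\|^2\eta_l^2 .$$
Here (15) applies by (11), since $m\ge\Delta$. The tensor $Y_2$ is treated identically, with modes $2$ and $3$ exchanged, $e_{l2}$ in place of $c_l$, and $\beta_{l2}n_{l3}$ in place of $n_{l2}$. This proves (14).

Let $D=\dim V_2+\dim V_3+\lfloor\Delta\rfloor\le C\Delta$. Discard the $2D$ indices with the largest $\|d_{i1}\|$, or all indices if there are fewer. If $U$ is a nonempty set of remaining indices, then $m=|U|+2D$ satisfies $\Delta\le m\le r$. Lemma 2.5, inequality (14) and Lemma 2.3(b) give
$$\sum_{i\in U}\|d_{i1}\|^2\le C|U|\,\frac{\varepsilon_m^2}m\le C\varepsilon_{|U|}^2 .$$
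This is (13). Let $G$ be the set which remains after doing this in all three modes.

*Step 4: the summands.* For $i\in G$ put $\rho_i=\eta_i+\sum_j\|d_{ij}\|$. By (1) and the definition of $d_{ij}$,
$$\|a_{ij}-e_{ij}\|\le\sqrt2\,\rho_i/w_i.$$
By (12),
$$\tfrac9{10}|1-\beta_{ij}|\le\|R_j(e_{ij}-\beta_{ij}e_{ij})\|\le\|a_{ij}-e_{ij}\|+\frac{\|n_{ij}\|}{|\lambda_i|}\le\frac{C\rho_i}{w_i}.$$
Hence
$$\|\lambda_ia_{i1}-w_ie_{i1}\|\le\|d_{i1}\|+|\lambda_i|\,|1-\beta_{i2}\beta_{i3}|\le C\rho_i.$$
Replacing the other two factors one at a time gives $\|S_i-T_i\|\le C\rho_i$. Recovery follows from (4) and (13). ∎

### 3.4. The Identifiability Theorem

We now drop the assumption on the weights.

**Theorem 1.** There is an absolute constant $C$ with the following property. Let $T=\sum_{i=1}^rT_i$ be an orthogonal decomposition with $k\ge3$ factors and weights $w_i$. Let $S=\sum_{\alpha=1}^sS_\alpha$ be any sum of outer products in the same space, and let $\tau>0$. Then there are a set $G\subseteq[r]$ and an injection $\pi:G\to[s]$ such that:

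**(i)** The number of unmatched summands satisfies
$$r-|G|\le C\Big((s-r)_++\#\{i:w_i<\tau\}+\frac{\|T-S\|_{(r)}^2}{\tau^2}\Big).$$

**(ii)** Every nonempty $U\subseteq G$ satisfies
$$\sum_{i\in U}\|T_i-S_{\pi(i)}\|^2\le C\,\|T-S\|_{(|U|)}^2 .$$

*Proof.* By scaling, assume $\tau=1$. Let $\ell$ be the number of weights below $1$. If $\ell=r$, take $G=\emptyset$. Otherwise, remove these $\ell$ summands from $T$ and append their negatives to $S$. This leaves $E$ unchanged and increases $s-r$ by $2\ell$. Proposition 3.3 or 3.5 gives a matching which satisfies (i) and (ii), but which may use appended summands.

If $T_i$ is matched to an appended summand $-T_l$, its error is $\|T_i+T_l\|\ge w_i\ge1$. By (ii), this happens for at most $C\|E\|_{(r)}^2$ indices. We remove them from $G$. ∎

The bounds in the introduction follow from Lemma 2.3(a), with $U=G$ or $|U|=1$. Merging modes preserves orthogonal decompositions. So for the bounds in the Frobenius norm, it is enough that the $S_\alpha$ factor over some fixed partition of the modes into three blocks.

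**Corollary 3.6.** There is an absolute constant $c>0$ such that, if $s\le r$ and $\|T-S\|_{(r)}\le c\min_iw_i$, then $s=r$ and (ii) holds with $G=[r]$.

*Proof.* For $\tau=\min_iw_i$ and small $c$, the bound in (i) is less than $1$. ∎

For $S=T$, this contains the minimality and uniqueness statements of [11, Theorem 2] for $k\ge3$. Orthogonality of $T$ can also be relaxed, at a cost which depends on $T$ only.

**Corollary 3.7.** Suppose that $e_{1j},\dots,e_{rj}$ are only linearly independent unit vectors. Let $\sigma_j$ and $\kappa_j$ be the least singular value and the condition number of the matrix $A_j$ with these columns. Then Theorem 1 holds with the norm in (i) divided by $\prod_j\sigma_j$, and the norm in (ii) multiplied by $\prod_j\kappa_j$.

*Proof.* Let $L_j$ be $(A_jA_j^\top)^{-1/2}$ on the range of $A_j$, and the identity on its orthogonal complement. The vectors $L_je_{ij}$ are orthonormal. Since $A_j$ has unit columns, $\sigma_j\le1\le\kappa_j\sigma_j$. Thus $\|L_j\|_{\rm op}=1/\sigma_j$ and $\|L_j^{-1}\|_{\rm op}=\kappa_j\sigma_j$. Apply Theorem 1 to the images of $T$ and $S$ under $L_1\otimes\dots\otimes L_k$, use Lemma 2.3(c), and transform back. ∎

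### 3.5. Optimality

No such theorem holds for $k=2$, since the identity matrix has an orthogonal decomposition in every orthonormal basis. For $k\ge3$, perturbing only the weights shows that the order of (ii) is optimal. The next two examples show that each term in (i) is needed.

**Example 3.8.** Obtain $S$ from $T$ by splitting $m$ summands into two equal halves. Then $s-r=m$ and $E=0$. By (ii), none of these $m$ summands can be matched.

**Example 3.9.** Let $T$ have $m$ weights equal to $1$ and $m$ weights equal to a large number $W$. Let $S$ consist of the $2m$ halves of the heavy summands. Then $s=r$, $\|E\|_\sigma=1$ and $\|E\|_{(r)}^2\le m$. Each heavy summand has distance at least $W/2$ from every $S_\alpha$, so by (ii) it cannot be matched. For $\tau=1$ only the third term of (i) accounts for these $m$ indices. For $\tau=W$, with $W$ large, only the second does.

Finally, no dimension-free bound on the spectral error forces all summands to be found, even for equal weights.

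**Example 3.10.** Let $e_0,\dots,e_m$ be orthonormal, let $\theta=m^{-1/3}$, and put
$$T=\sum_{i=0}^me_i^{\otimes3},\qquad S=\sum_{i=1}^m(e_i+\theta e_0)^{\otimes3}.$$
Append a zero summand to $S$, so that $s=r$. In $S-T$ the multiples of $e_0^{\otimes3}$ cancel. What remains is
$$\theta\sum_{i\ge1}e_0\otimes e_i\otimes e_i+\theta^2\,e_0\otimes e_0\otimes\sum_{i\ge1}e_i$$
and its two cyclic permutations. Hence $\|E\|_\sigma\le3\theta+3\theta^2\sqrt m\le6m^{-1/6}$. Yet every summand of $S$ has distance at least $1$ from $e_0^{\otimes3}$.

An orthogonal direct sum of copies has the same spectral error. So at every fixed positive spectral error, the number of missed summands can be proportional to $r$.

## 4. Relation to Mixture Models

### 4.1. The Estimation Problem

In the rank one mixture model of [11], and after a moment correction in models such as spherical Gaussian mixtures [1, 5], one can estimate the tensor
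$$\mathbf M_3=\sum_{i=1}^rw_i\,\mu_i^{\otimes3}.$$
Here the $\mu_i\in\mathbb R^n$ are linearly independent unit vectors and the $w_i$ are nonzero reals. Let $\sigma_0$ and $\kappa$ be the least singular value and the condition number of $(\mu_1,\dots,\mu_r)$, and let $w_{\min}=\min_i|w_i|$.

The estimators in [1, 11] whiten with the second moment and then compute an orthogonal decomposition. One can instead fit a model directly to an estimate of $\mathbf M_3$, without constraints and without knowing $r$ exactly. The question is then whether a good fit has the right parameters.

### 4.2. Identification from an Arbitrary Fit

**Proposition 4.1.** Let $v_1,\dots,v_s$ be real numbers and $\nu_1,\dots,\nu_s$ unit vectors. Suppose that an estimate $\widehat{\mathbf M}_3$ satisfies
$$\|\widehat{\mathbf M}_3-\mathbf M_3\|_\sigma\le\delta,\qquad\Big\|\widehat{\mathbf M}_3-\sum_{\alpha=1}^sv_\alpha\nu_\alpha^{\otimes3}\Big\|_\sigma\le\delta .$$
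Then all but at most
$$C\Big((s-r)_++\frac{r\,\delta^2}{\sigma_0^6\,w_{\min}^2}\Big)$$
indices $i$ can be assigned distinct indices $\alpha$ such that
$$\|w_i\mu_i^{\otimes3}-v_\alpha\nu_\alpha^{\otimes3}\|\le C\kappa^3\delta .$$
For these pairs, $\big||w_i|-|v_\alpha|\big|$ and $|w_i|\sin\angle(\mu_i,\nu_\alpha)$ are also at most $C\kappa^3\delta$.

*Proof.* Absorb the sign of $w_i$ into one factor, and apply Corollary 3.7 with $\tau=w_{\min}$ and $|U|=1$, using $\|E\|_{(m)}\le2\delta\sqrt m$. The bound on the weights is the triangle inequality. The bound on the angle follows by projecting the first mode onto $\nu_\alpha^\perp$. ∎

In particular, for $s=r$, an accuracy of $\delta\le c\sqrt t\,\sigma_0^3w_{\min}$ identifies all but a fraction $t$ of the components, where $c>0$ is absolute. There is no further dependence on $n$ or $r$, and none on the fitted weights or on the method which produced them.

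## 5. Conclusion

An orthogonal decomposition with at least three factors is largely determined by every accurate fit of nearly the same length. Each surplus summand, and each amount $\tau^2$ of squared error, can hide only a bounded number of true summands. The others are reproduced with an error linear in the residual, however large or ill-conditioned the rest of the fit may be.

The theorem concerns identifiability and does not provide a method for computing a fit. We have not optimized its constant, and we do not know whether the coefficient of $s-r$ can be lowered to the value $2$ of the exact case. For unit weights and $s=r$, the worst-case fraction of missed summands at small spectral error $\delta$ lies between constant multiples of $\delta^6$ and $\delta^2$, by Example 3.10 and Theorem 1. Its exact order remains open.
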